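\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\EE}{\mathbb E}
\newcommand{\MM}{\mathcal M}
\newcommand{\score}{\widehat{\mathrm{score}}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}

\title{\bf A Short Proof of the Bias Bound for Design-Based Cross-Validation of Small Area Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small area estimators must usually be compared on the survey that produced them. For this purpose, Dong and Li (2026) introduced an adjusted cross-validation score, gave a formula for the bias of score differences, and bounded that bias by full-sample variances. We give a shorter proof of the formula and the bound. The three terms of the adjusted score combine into one square: the mean squared distance from the training fits to the pooled direct estimate. The bias is then read off from a difference of squares, and the Cauchy--Schwarz inequality bounds it in finite samples. No decomposition into conditional bias components and no expansion of variances is needed. With balanced folds, the direct estimator need not be linearized either. We also give the exact bias for unbalanced folds, and show by example that the assumptions left implicit in the original statements cannot be dropped.
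\end{abstract}

\section{Introduction}\label{sec:intro}

Small area estimation (SAE) uses models to stabilize survey estimates in domains with few observations \citep{rao2015}. Different models can give quite different answers, and the true domain means are rarely available to decide between them. \citet{dong2026} address this problem by cross-validation (CV) within the survey design. Their main result has two parts. Their Theorem~2 says that the difference of two adjusted CV scores estimates the difference of two mean squared errors (MSEs), up to a covariance. Their Theorem~3 bounds this covariance, and so supplies the threshold by which models are ranked.

In this paper, we derive both parts from one observation. The adjustment in the score has exactly the effect of replacing every held-out direct estimate by the average of all of them. The score and the true loss are therefore the same function, evaluated once at this average and once at the truth. For the difference between two models the function is affine, so the error is a single product.

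The original statements need two qualifications. The bias formula is exact for the balanced folds that \citet{dong2026} work with, but not for arbitrary folds. The bound requires control of variances, which their proof invokes but their displayed conditions do not imply. We prove both results under the assumptions that their argument uses, and give counterexamples to the unqualified statements.

Section~\ref{sec:problem} states the result to be proved, and Section~\ref{sec:background} describes earlier work. Section~\ref{sec:method} contains our two theorems. Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:discuss} compares the two arguments. The proofs are in Appendix~\ref{sec:proofs}.

\section{The Comparison Problem}\label{sec:problem}

\subsection{Survey Design and Direct Estimation}

Fix an area $U_i$ of a finite population, with mean response $\theta$. We omit the area index where possible. A probability sample $S$ has responses $y_j$ and weights $w_j>0$, and $n_i=|S\cap U_i|$. For $T\subseteq S$, let $\hat\theta_T^{\MM}$ be the estimate of $\theta$ from model $\MM$ fitted to $T$. It may be any statistic with finite variance. The H\'ajek direct estimator and the difference between two candidate models are
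\[
\hat\theta^w_T=\frac{\sum_{j\in T\cap U_i}w_jy_j}{\sum_{j\in T\cap U_i}w_j},
\qquad
D_T=\hat\theta_T^{\MM_1}-\hat\theta_T^{\MM_2}.
\]

The sample is randomly partitioned into $K$ folds $B_1,\dots,B_K$, each meeting $U_i$. Let $B$ be a uniformly chosen fold and let $A=S\setminus B$ be its training set. The population is fixed, and $\EE$ refers to both sampling and splitting. The target is the training MSE, $\MSE_A^{\MM}=\EE[(\hat\theta_A^{\MM}-\theta)^2]$.

We call the folds \emph{balanced} if they all have the same total weight in $U_i$. This holds when weights are constant within clusters and each fold receives $1/K$ of the sampled units of every cluster in the area.

\subsection{The Result of Dong and Li}

For a quantity $Z=Z(A,B)$ depending on the split, write $\overline Z=K^{-1}\sum_k Z(S\setminus B_k,B_k)$. Put $W=\hat\theta^w_B$, $X^{\MM}=\hat\theta^{\MM}_A$ and $D=D_A$. The adjusted CV score is
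\begin{equation}\label{eq:score}
\score^{\MM}=\overline{(X^{\MM}-W)^2}-\hat v+2\hat c^{\MM},
\end{equation}
where
\[
\hat v=\overline{(W-\overline W)^2},
\qquad
\hat c^{\MM}=\overline{(X^{\MM}-\overline{X^{\MM}})(W-\overline W)}.
\]
Let $b=\EE(W-\theta\mid S)$ and $d^{\MM}=\EE(X^{\MM}-\theta\mid S)$. Assuming $\EE W=\theta$, Theorem~2 of \citet{dong2026} states that
\begin{equation}\label{eq:DL2}
\EE\big(\score^{\MM_1}-\score^{\MM_2}\big)=\MSE_A^{\MM_1}-\MSE_A^{\MM_2}+e,
\qquad e=-2\cov(b,\,d^{\MM_1}-d^{\MM_2}).
\end{equation}
Their Theorem~3 states that, under regularity conditions,
\begin{equation}\label{eq:DL3}
|e|\le 2\sqrt{2\sigma_w^2(\sigma_1^2+\sigma_2^2)}+o(n_i^{-1}),
\end{equation}
where $\sigma_w$, $\sigma_1$ and $\sigma_2$ are the standard deviations of the full-sample estimators $\hat\theta_S^w$, $\hat\theta_S^{\MM_1}$ and $\hat\theta_S^{\MM_2}$. As in that paper, order symbols treat $n_i$ as a deterministic sequence tending to infinity.

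\section{Current Approaches to the Bias of the Score}\label{sec:background}

The proof of \citet{dong2026} begins by conditioning on $S$ and separating the bias of the unadjusted score into four components. It then matches the empirical corrections in \eqref{eq:score} with the corresponding conditional moments to obtain \eqref{eq:DL2}. For \eqref{eq:DL3}, it applies the Cauchy--Schwarz inequality, uses a lemma on conditional means of linearized estimators twice, and expands the two resulting variances under a square root. We take two ideas from that proof: the use of Cauchy--Schwarz, and the cancellation of linear terms under equal inclusion probabilities.

The closest later work is \citet{kawano2026pp}. They use the same score with Horvitz--Thompson estimates and divide the bias into fold-level and sample-level parts. Assuming that the training fits center on the full-sample fit, they estimate the second part instead of bounding it. The quantity $\rho_D$ below measures the error in that assumption. Our account rests on their main text. We have not examined their appendices, and we claim no priority for the elementary identity \eqref{eq:square}. A different approach, based on thinning Gaussian direct estimates, is developed by \citet{kawano2026dt}.

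The remaining ingredients are classical. Scoring a fit against the data that produced it incurs a covariance penalty \citep{efron2004}. Such penalties appear in conditional MSE estimation for small areas \citep{rivest2000} and in prediction from complex samples \citep{holbrook2020}. The fact that linear estimates from equal parts of a sample average to the full-sample estimate is familiar from the method of random groups \citep{wolter2007}.

\section{Scoring Against the Pooled Direct Estimate}\label{sec:method}

\subsection{Setup and Notation}

We allow the overline either of two meanings. The \emph{fold average} is the one defined above. The \emph{complete average} is $\overline Z=\EE(Z\mid S)$. It corresponds to repeating the split indefinitely, and it makes sense for any random split $(A,B)$, whether or not it comes from $K$ folds. Equation~\eqref{eq:score} defines a score in both cases, and in both cases
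\begin{equation}\label{eq:tower}
\EE(\overline Z\mid S)=\EE(Z\mid S).
\end{equation}
Each theorem below holds for either average, with the same proof. We call $\overline W$ the \emph{pooled direct estimate} and define
\[
\varepsilon=-2\cov(\overline W,\overline D).
\]

\subsection{The Adjusted Score as a Single Square}

\begin{theorem}[The adjusted score and its bias]\label{thm:score}
For every sample and every partition,
\begin{equation}\label{eq:square}
\score^{\MM}=\overline{(X^{\MM}-\overline W)^2}.
\end{equation}
If $\EE W=\theta$, then
\begin{equation}\label{eq:bias}
\EE\big(\score^{\MM_1}-\score^{\MM_2}\big)=\MSE_A^{\MM_1}-\MSE_A^{\MM_2}+\varepsilon .
\end{equation}
Moreover, $\varepsilon=e$ whenever $\overline W$ is determined by $S$. This is always so for the complete average. It is also so for balanced folds, where $\overline W=\hat\theta^w_S$.
\end{theorem}

Theorem~\ref{thm:score} gives \eqref{eq:DL2}, and it explains where the bias comes from. With balanced folds, the adjusted score compares each training fit with the full-sample direct estimate, which contains the training data. The remainder $e$ is the resulting difference in covariance penalties.

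\subsection{The Error Bound}

Let $\sigma_D=\sd(D_S)$, and measure the distance between averaged and full-sample estimators by
\[
\rho_w=\sd(\overline W-\hat\theta^w_S),
\qquad
\rho_D=\sd(\overline D-D_S).
\]
The regularity conditions serve only to make the effect of these two quantities negligible.

\begin{condition}[Linearization]\label{cond:lin}
The sizes $|A|$ and $|B\cap U_i|$ are fixed given $S$, and all units of $S$ are equally likely to fall in $A$. There are numbers $\psi_j^D$ and $\psi_j^w$, fixed given $S$, for which
\begin{align*}
D_T&=\frac1{|T|}\sum_{j\in T}\psi^D_j+r^D_T, && T\in\{A,S\},\\
\hat\theta^w_T-\theta&=\frac1{|T\cap U_i|}\sum_{j\in T\cap U_i}\psi^w_j+r^w_T, && T\in\{B,S\}.
\end{align*}
\end{condition}

\begin{condition}[Rates]\label{cond:rate}
The remainders $R^w=\overline{r^w_B}-r^w_S$ and $R^D=\overline{r^D_A}-r^D_S$ satisfy one of the following.
\begin{enumerate}
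\item[(i)] Their standard deviations are $o(n_i^{-1/2})$, and $\sigma_w,\sigma_D=O(n_i^{-1/2})$.
\item[(ii)] Their standard deviations are $O(n_i^{-1})$, and $\sigma_w,\sigma_D\to0$.
\end{enumerate}
\end{condition}

Condition~\ref{cond:lin} collects the two expansions of \citet{dong2026} and the splitting assumptions of their Lemma~1. We do not need the $\psi_j$ to be bounded. Those authors display $O_p$ rates for the remainders. Their proof then takes the variances of $R^w$ and $R^D$, for the complete average, to be negligible relative to $\sigma_w^2$ and $\sigma_D^2$, and treats the latter as $O(n_i^{-1})$. This is covered by case~(i). If the displayed rates are instead read in mean square, Jensen's inequality gives the first half of case~(ii) for both averages, and $\sigma_w$ and $\sigma_D$ may then tend to zero arbitrarily slowly.

\begin{theorem}[Error bound]\label{thm:bound}
Without any regularity conditions,
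\begin{equation}\label{eq:finite}
|\varepsilon|\le 2(\sigma_w+\rho_w)(\sigma_D+\rho_D).
\end{equation}
Under Conditions~\ref{cond:lin} and~\ref{cond:rate},
\begin{equation}\label{eq:asym}
|\varepsilon|\le 2\sigma_w\sigma_D+o(n_i^{-1})\le 2\sqrt{2\sigma_w^2(\sigma_1^2+\sigma_2^2)}+o(n_i^{-1}).
\end{equation}
\end{theorem}

For the complete average $\varepsilon=e$, so \eqref{eq:asym} gives \eqref{eq:DL3} whether or not the fold weights are balanced. For the fold average, it bounds the actual bias of the $K$-fold comparison. The plug-in threshold of \citet{dong2026} is by definition the leading term on the right of \eqref{eq:asym} with estimated variances inserted. Bounds for weighted sums over areas follow from the triangle inequality.

\begin{remark}
For balanced folds $\rho_w=0$, and \eqref{eq:finite} becomes $|e|\le2\sigma_w(\sigma_D+\rho_D)$. Thus \eqref{eq:DL3} holds as soon as $\sigma_w\rho_D=o(n_i^{-1})$, with no linearization of the H\'ajek estimator.
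\end{remark}

\begin{remark}
Consistency, the subject of Theorem~4 of \citet{dong2026}, also follows from \eqref{eq:finite}: $\varepsilon\to0$ if $\sigma_w+\rho_w\to0$ and $\sigma_D+\rho_D$ is bounded. For balanced folds and estimates in $[0,1]$, it is enough that $\sigma_w\to0$.
\end{remark}

\section{Examples}\label{sec:examples}

The following examples show that Section~\ref{sec:method} does not give away a stronger true statement by qualifying \eqref{eq:DL2} and \eqref{eq:DL3}. They are not used in the proofs. Each has one area, equal weights and $K=2$.

\subsection{Unbalanced Folds}

Let the population consist of identical clusters, one of which is sampled in full. A cluster has four households, with responses $(1)$, $(0)$, $(0,1)$ and no eligible respondent, so $\theta=1/2$. Assign two households to each fold at random. The three partitions give the held-out estimates
\[
\{1/2,\,1/2\},\qquad\{2/3,\,0\},\qquad\{1,\,1/3\}.
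\]
Hence $\EE(W\mid S)=\theta$, so $b=0$ and $e=0$. Let $\MM_1$ be the direct estimator and let $\MM_2$ be the constant $1/2$. Then $\overline D=\overline W-1/2$, and $\overline W$ is uniform on $\{1/3,1/2,2/3\}$. By \eqref{eq:bias}, the true bias is
\[
\varepsilon=-2\var(\overline W)=-1/27\ne e.
\]
For general folds, therefore, \eqref{eq:DL2} has to be replaced by \eqref{eq:bias}.

\subsection{Remainders That Are Small Only in Probability}

Let $n$ be even and $m=\lceil n^{1/4}\rceil$. The population has $n$ blocks, each containing $m$ zeros and $m$ ones. Draw one unit uniformly from each block, independently, and split the sample into two random halves. Put $Z_T=\hat\theta^w_T-1/2$, and mark two population units in the first block, one with each response. Model $\MM_2$ always returns $0$. Model $\MM_1$ returns $1$ if $|T|<n$, $Z_T>0$ and $T$ contains a marked unit, and it returns $0$ otherwise.

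Condition~\ref{cond:lin} holds with $\psi_j^D=0$ and $\psi_j^w=y_j-1/2$. With probability $1-1/m$ no marked unit is sampled, and then all remainders vanish on every subsample. They are therefore $O_p(n^{-1})$. Since $\sigma_1=\sigma_2=0$, inequality~\eqref{eq:DL3} would give $e=o(n^{-1})$.

However, the event that $A$ contains a marked unit has probability $1/(2m)$, and this event, $Z_A$ and $Z_B$ are independent. As $b=Z_S=(Z_A+Z_B)/2$,
\[
e=-\EE[(Z_A+Z_B)D_A]=-\frac{\EE\max(Z_A,0)}{2m}\sim-\frac{n^{-3/4}}{4\sqrt\pi}.
\]
The last step uses the central limit theorem, with uniform integrability supplied by $\EE(nZ_A^2)=1/2$. So rates in probability do not imply \eqref{eq:DL3}.

\subsection{Variances That Do Not Decay}

Sample one of two clusters of size $n$ with equal probability, and split it in half. One cluster contains only zeros and the other only ones. Let $Y$ be the common sampled response. Model $\MM_1$ returns $Y/n$ on training sets and $0$ on $S$, and $\MM_2$ returns $0$. With the same $\psi_j$ as above, all remainders are at most $1/n$ in absolute value, and $\sigma_1=\sigma_2=0$. Yet $e=-2\cov(Y,Y/n)=-1/(2n)$, which violates \eqref{eq:DL3}. Hence the requirement on the leading variances cannot be deleted from Condition~\ref{cond:rate} either.

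\section{Discussion}\label{sec:discuss}

The proof is shorter because the score is simplified before any expectation is taken. This removes the four-component bias decomposition. It also removes the need to match $\hat c^{\MM}$ with a conditional covariance, which is the step of the original argument that fails for unbalanced folds. Working with standard deviations replaces the variance expansions by the triangle inequality and gives the finite-sample bound \eqref{eq:finite}. Linearization enters only at the end, through the fact that subsample means average to the sample mean.

Our results concern the true design variances. They do not address how well posterior variances estimate $\sigma_1^2$ and $\sigma_2^2$ in sparse areas, or how far the training MSE is from the full-sample MSE. Both questions matter when the threshold is used in practice.

\appendix

\section{Proofs}\label{sec:proofs}

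\subsection{Proof of Theorem~\ref{thm:score}}

\begin{proof}
Square $X^{\MM}-W=(X^{\MM}-\overline W)-(W-\overline W)$ and average. Since $W-\overline W$ averages to zero, the cross term is $-2\hat c^{\MM}$, and the last square is $\hat v$. These cancel the two corrections in \eqref{eq:score}, leaving \eqref{eq:square}.

The function $L(t)=\overline{(X^{\MM_1}-t)^2-(X^{\MM_2}-t)^2}$ is affine with slope $-2\overline D$. Hence
\[
\score^{\MM_1}-\score^{\MM_2}=L(\overline W)=L(\theta)-2\,\overline D\,(\overline W-\theta).
\]
By \eqref{eq:tower}, $\EE L(\theta)=\MSE_A^{\MM_1}-\MSE_A^{\MM_2}$ and $\EE\overline W=\theta$. Taking expectations gives \eqref{eq:bias}.

If $\overline W$ is determined by $S$, then $\overline W=\theta+b$ by \eqref{eq:tower}, and so
\[
\varepsilon=-2\cov\big(b,\EE(\overline D\mid S)\big)=-2\cov(b,\,d^{\MM_1}-d^{\MM_2})=e.
\]
For balanced folds, each held-out H\'ajek ratio has $1/K$ of the full-sample denominator, and the numerators sum to the full-sample numerator. Thus $\overline W=\hat\theta^w_S$.
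\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

\begin{proof}
The Cauchy--Schwarz inequality and the triangle inequality for standard deviations give
\[
|\varepsilon|\le2\sd(\overline W)\sd(\overline D)\le2(\sigma_w+\rho_w)(\sigma_D+\rho_D),
\]
which is \eqref{eq:finite}.

Under Condition~\ref{cond:lin}, the sets $A$ have a common size and cover the units of $S$ equally often, so $\overline{\mathbf 1(j\in A)}=|A|/|S|$. A mean over $A$ therefore averages to the mean over $S$. Likewise, a mean over $B\cap U_i$ averages to the mean over $S\cap U_i$. The linear terms cancel, leaving $\overline D-D_S=R^D$ and $\overline W-\hat\theta^w_S=R^w$.

In either case of Condition~\ref{cond:rate}, each of $\sigma_w\rho_D$, $\rho_w\sigma_D$ and $\rho_w\rho_D$ is then $o(n_i^{-1})$. Since $\sigma_D\le\sigma_1+\sigma_2\le\sqrt{2(\sigma_1^2+\sigma_2^2)}$, this proves \eqref{eq:asym}.
\end{proof}

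\end{document}
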